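\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\G}{\mathcal G}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{Polynomial-Time Outer Certification of Probabilistic Reachable Sets for Affine Games with Convex Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

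\begin{abstract}
We show that a learned reachability value can be certified from above at a cost polynomial in the state dimension. The setting is a terminal-time stochastic differential game with a compact convex target, constant nondegenerate noise, and a state-affine drift whose linear part does not depend on the disturbance. The Hamiltonian may be nonconvex. A randomized verifier reads point values of an arbitrary candidate and returns an upper bound on the reach probability throughout a prescribed ball. The bound is valid with prescribed confidence for every candidate. At the queried state it is within a factor $e^\eps$ of the truth whenever the candidate has inverse-polynomial relative error on a superlevel set of the value. In a real-arithmetic oracle model, the cost is polynomial in the dimension, $1/\eps$, the sizes of the data, the inverse noise level, the inverse inradius of the target, and the distortion factor of the linear flow. Exponentially many queries become necessary if one asks for lower bounds, allows nonconvex targets, allows Lipschitz nonlinear drifts, or forbids randomization.
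\end{abstract}

\section{Introduction}
Neural networks can approximate the values of reachability games in dimensions where grids are unusable. A safety argument also needs evidence that no disturbance strategy does better than the network predicts. We ask how expensive this evidence has to be.

Gim, Yang, and Kim \cite{GYK} convert one-sided bounds on the Hamilton--Jacobi--Isaacs (HJI) residual into inner and outer approximations of probabilistic reachable sets. Related certificates exist for deterministic problems \cite{Solanki,Liu}. All of them need a residual inequality at every point of a domain. The scalar example in \cite{GYK} uses more than $400{,}000$ interval cells, and its candidates in three, four, and ten dimensions remain uncertified.

Sampling is the natural alternative. Scenario and conformal methods establish the inequalities outside a set of small measure \cite{Kong,Givens}, but an adversary may steer the state into that set. A posteriori estimates for backward SDEs \cite{BenderSteiner,HanLong} and multilevel Picard methods \cite{HJK} also avoid grids. Their bounds grow at least exponentially with the Lipschitz constant of the nonlinearity, which here is the ratio of input size to noise level.

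For state-affine games with convex targets, Theorem~\ref{thm:main} gives a verifier whose cost is polynomial in both the dimension and this ratio. The candidate need not be smooth or concave, and its residual need not be small. An inaccurate candidate can only make the bound loose. An accurate one gives a bound with small relative error, even when the probability is exponentially small. We know of no earlier verifier with these properties for a two-player stochastic game. Theorem~\ref{thm:lower} shows that four restrictions are unavoidable in the oracle model: upper bounds only, convex targets, structured drift, and a statistical guarantee.

The verifier propagates one exponential bound $e^{\mathrm{const}+p\cdot x}$ whose slope $p$ moves randomly. Its validity is a weak-duality inequality, in the tradition of Hopf's formula \cite{Hopf,DarbonOsher}, Bismut's duality \cite{Bismut}, and Mourrat's martingale formula for the Parisi equation \cite[Lemma~2.2]{Mourrat}. The proof uses an auxiliary process in the manner of control with a guide \cite{KS}. The closest algorithmic work is that of Brown and Smith \cite{BrownSmith}, who obtain simulation bounds for one-player convex dynamic programs from gradients of approximate values. Log-concavity of one-player, discrete-time reach probabilities is established in \cite{VinodOishi}. The form of our guarantee follows program checking \cite{BlumKannan}. The main work here is to make the dual bound tight in polynomial time, for a game, from a candidate that may be arbitrary where the value is small.

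\section{Reachability game and a priori estimates}
This section fixes the class of games and records properties of the value with constants polynomial in the dimension.

\subsection{Controlled diffusion and reachability}
After rescaling time, the horizon is $1$ and the state in $\R^d$ follows
\begin{equation}\label{eq:sde}
 dX_s=\bigl(M(a_s)X_s+c(a_s,b_s)\bigr)\,ds+\sigma\,dW_s,\qquad X_t=x .
\end{equation}
The action sets $A,B$ are compact metric spaces, $M$ and $c$ are continuous, and $\Sigma=\sigma\sigma^\top$ is constant. As in \cite{GYK}, inputs are progressively measurable for the Brownian filtration, and the disturbance uses nonanticipative strategies $\gamma$. For a target $\G$, put
\[
 V^g(t,x)=\sup_\gamma\inf_a\E\bigl[g(X_1^{t,x;a,\gamma[a]})\bigr],\qquad v=V^{\1_\G}.
\]
The set $R_\delta(t)$ consists of the states from which some strategy reaches $\G$ with probability at least $1-\delta$ against all controls. Thus $R_\delta(t)\subset\{v(t,\cdot)\ge1-\delta\}$. Define
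\begin{gather*}
 m(a,p)=\max_{b\in B}p\cdot c(a,b),\qquad H^a(x,p)=p\cdot M(a)x+m(a,p),\qquad H=\min_{a\in A}H^a,\\
 \mathcal H[u]=\partial_tu+H(x,\nabla u)+\tfrac12\Tr(\Sigma D^2u).
\end{gather*}
We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\Ball_r$ for the closed ball about the origin. The support function of $K$ is $S_K(p)=\max_{x\in K}p\cdot x$. The letter $C$ denotes absolute constants, independent in particular of $d$.

\begin{assumption}\label{ass}
The minimum and maximum in $H$ commute, and $\G$ is compact and convex. A number $\Lambda\ge2$ is given such that $\Ball_{1/\Lambda}\subset\G\subset\Ball_\Lambda$ and, for all $a,b$,
\[
 d,\quad\|M(a)\|,\quad e^{\|M(a)+M(a)^\top\|/2},\quad|c(a,b)|,\quad|\sigma|,\quad\|\Sigma^{-1}\|\ \le\ \Lambda .
\]
\end{assumption}

This assumption is in force except in Section~\ref{sec:lower}. The matrix $M(a)$ allows, for example, a body frame rotated by the controller. The scalar game of \cite{GYK} is covered. So is its 4D quadrotor after the target is intersected with a large box, and its 10D quadrotor if, in addition, the tangent terms are linearized. Air3D is not covered.

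\subsection{HJI equation and subvalues}
For bounded Lipschitz $g$, the function $V^g$ is the continuous bounded viscosity solution of $\mathcal H[V^g]=0$ with terminal value $g$. Comparison for bounded semicontinuous sub- and supersolutions holds, as does dynamic programming; see \cite{FS,BL} and \cite[Appendix~A]{GYK}.

\begin{definition}
A bounded Borel function $u$ on $[0,T]\times\R^d$ is a subvalue if
\[
 u(t,x)\le\sup_b\E\bigl[u(t',X_{t'}^{t,x;a,b})\bigr]
\]
for all $t<t'\le T$, all $x$, and every constant control $a$. The supremum is over disturbance processes.
\end{definition}

By dynamic programming, each such $V^g$ is a subvalue. Subtracting a constant preserves this property.

\subsection{Polynomial estimates}
Let $v_\theta=V^{\1_{\theta\G}}$, $w=\log v$, and $Q_P=[0,1-1/P]\times\Ball_P$. We denote by $[\,\cdot\,]_{1/2}$ the spatial H\"older seminorm of order $1/2$, taken uniformly in time.

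\begin{proposition}\label{prop:apriori}
Let $P\ge N\ge\max\{\Lambda,32\}$ and $\theta,\theta'\in[\frac12,1]$.
\begin{enumerate}
\item[(i)] For $t<1$, $\log v_\theta(t,x)$ is jointly concave in $(x,\theta)$. Each $v_\theta$ is a subvalue on $[0,T]$ for every $T<1$.
\item[(ii)] On $Q_P$, $\log v_\theta\ge-P^C$. The function $v$ is a classical solution of $\mathcal H[v]=0$ for $t<1$, and
\[
 |w|+|\partial_tw|+|\nabla w|+|D^2w|+[D^2w]_{1/2}\le P^C\quad\text{on }Q_P.
\]
\item[(iii)] If $|x|>3N^3P$, then $v(t,x)\le e^{-P}$. If $0<4N^5P\sqrt{1-t}\le\theta-\theta'$, then
\[
 v_{\theta'}(t,\cdot)\le e^{-P}\ \text{ outside }\theta\G,\qquad v_\theta(t,\cdot)\ge1-e^{-P}\ \text{ on }\theta'\G .
\]
\end{enumerate}
\end{proposition}

Appendix~\ref{app} contains the proof.

\section{A posteriori certificates from sample paths}
We bound the value by an expectation that involves no optimization over strategies and no supremum of a residual.

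\subsection{Path certificate}
A \emph{test process} is specified by a grid $0=t_0<\dots<t_n=T$, a deterministic $Y_0\in\R^d$, actions $a_k\in A$, and bounded symmetric matrices $\Gamma_k$, with $(a_k,\Gamma_k)$ measurable with respect to $\mathcal F_{t_k}$. On the $k$th step, the process and its running cost are
\begin{equation}\label{eq:test}
 dY_s=-M(a_k)^\top Y_s\,ds+\Gamma_k\sigma\,dW_s,\qquad
 q_s=m(a_k,Y_s)+\tfrac12|\sigma^\top Y_s|^2+\Tr(\Sigma\Gamma_k).
\end{equation}
For a function $u$, let
\[
 \phi_u(t,p)=\sup\{\log u(t,x)-p\cdot x:\ u(t,x)>0\}.
\]
Thus $u(t,x)\le e^{\phi_u(t,p)+p\cdot x}$ for all $x$.

\begin{theorem}\label{thm:path}
Let $u$ be a subvalue on $[0,T]$ with $u(T,\cdot)\le\1_K$ for a nonempty compact set $K$. For every test process and $s\le s'\le T$,
\begin{equation}\label{eq:submart}
 \phi_u(s,Y_s)\le\E\Bigl[\phi_u(s',Y_{s'})+\int_s^{s'}q_r\,dr\Bigm|\mathcal F_s\Bigr].
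\end{equation}
In particular, for every $x\in\R^d$,
\begin{equation}\label{eq:path}
 u(0,x)\le\exp\Bigl(Y_0\cdot x+\E\Bigl[S_K(-Y_T)+\int_0^Tq_s\,ds\Bigr]\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
First fix constant $(a,\Gamma)$ on an interval $[t,t']$. Write $M=M(a)$ and $q_s=q(Y_s)$. Suppose that $\phi_u(t',\cdot)$ has a quadratic upper bound. Choose smooth majorants $\phi^+\ge\phi_u(t',\cdot)$ and $q^+\ge q$ that are quadratic outside a compact set, and put
\[
 \Psi(s,p)=\E\Bigl[\phi^+(Y_{t'})+\int_s^{t'}q^+(Y_r)\,dr\Bigm|Y_s=p\Bigr].
\]
Since $Y$ is affine in its initial value, $\Psi$ is $C^{1,2}$ with bounded Hessian. It solves
\[
 \partial_s\Psi-M^\top p\cdot\nabla\Psi+\tfrac12\Tr(\Gamma\Sigma\Gamma D^2\Psi)+q^+=0 .
\]
Given a disturbance process $b$, let $X=X^{t,x;a,b}$. Define $\Pi$ by $\Pi_t=p$ and
\begin{gather*}
 d\Pi_s=-M^\top\Pi_s\,ds+\Gamma\sigma\bigl(dW_s-(y_s+\tfrac12e_s)\,ds\bigr),\\
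 y_s=\sigma^\top\Pi_s,\qquad e_s=\sigma^\top\Gamma\bigl(X_s+\nabla\Psi(s,\Pi_s)\bigr).
\end{gather*}
The coefficients are Lipschitz in $\Pi$, so there is a unique strong solution. For $I_s=\Psi(s,\Pi_s)+\Pi_s\cdot X_s$, the terms containing $M$ cancel in It\^o's formula, and
\[
 dI_s=(y_s+e_s)\cdot dW_s+\bigl(\Pi_s\cdot c(a,b_s)+\Tr(\Sigma\Gamma)-q^+(\Pi_s)-e_s\cdot y_s-\tfrac12|e_s|^2\bigr)ds .
\]
The drift is at most $-\frac12|y_s+e_s|^2$. Hence $e^{I}$ is a positive local supermartingale, and
\[
 \E[u(t',X_{t'})]\le\E[e^{I_{t'}}]\le e^{\Psi(t,p)+p\cdot x}.
\]
This holds for every $b$. Since $u$ is a subvalue, $\phi_u(t,p)\le\Psi(t,p)$.

The function $\phi_u(t',\cdot)$ is either finite and convex or identically $-\infty$. We may therefore let $\phi^+\to\phi_u(t',\cdot)$ and $q^+\to q$ pointwise under a common quadratic upper bound. Fatou's lemma gives \eqref{eq:submart} for constant $(a,\Gamma)$ and a deterministic initial value.

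Now $\phi_u(T,p)\le S_K(-p)$. Taking $t'=T$ and $\Gamma=0$ shows that the quadratic upper bound holds at all times. Conditioning on each step gives \eqref{eq:submart} in general, and the choice $s=0$, $s'=T$ gives \eqref{eq:path}.
\end{proof}

\subsection{Mean-residual certificate}
To relate \eqref{eq:path} to a residual, write a candidate as $e^\psi$. Positive homogeneity of $H$ gives
\[
 \mathcal R[\psi]:=e^{-\psi}\mathcal H[e^\psi]=\mathcal H[\psi]+\tfrac12|\sigma^\top\nabla\psi|^2 .
\]

\begin{lemma}\label{lem:ito}
Let $\psi$ be $C^{1,2}$, with $D^2\psi$ negative definite, on a relatively open subset of $[0,T]\times\R^d$. Suppose that, for every $(t,p)$, the function $\psi(t,x)-p\cdot x$ attains its maximum $\psi^*(t,p)$ at a point $Z(t,p)$ depending continuously on $(t,p)$. For a test process, put $Z_s=Z(s,Y_s)$. Then, on the $k$th step,
\begin{equation}\label{eq:ito}
 d\psi^*(s,Y_s)+q_s\,ds=\bigl(\mathcal R[\psi](s,Z_s)+\Delta_s\bigr)ds-Z_s\cdot\Gamma_k\sigma\,dW_s ,
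\end{equation}
where, with $D^2\psi$ evaluated at $(s,Z_s)$,
\[
 \Delta_s=(H^{a_k}-H)(Z_s,Y_s)+\tfrac12\bigl|(-D^2\psi)^{-1/2}(\Gamma_k-D^2\psi)\sigma\bigr|^2 .
\]
\end{lemma}

\begin{proof}
We have $\nabla\psi(t,Z(t,p))=p$. The envelope and inverse function theorems give $\partial_t\psi^*=\partial_t\psi$, $\nabla\psi^*=-Z$, and $D^2\psi^*=-(D^2\psi)^{-1}$. By It\^o's formula, the left side of \eqref{eq:ito} has the stated martingale part and drift
\[
 \partial_t\psi+H^{a_k}(Z_s,Y_s)+\tfrac12|\sigma^\top Y_s|^2+\Tr(\Sigma\Gamma_k)-\tfrac12\Tr\bigl(\Sigma\Gamma_k(D^2\psi)^{-1}\Gamma_k\bigr).
\]
Complete the square in $\Gamma_k$.
\end{proof}

\begin{corollary}\label{cor:mean}
Let $\psi\in C^{1,2}([0,1]\times\R^d)$ be uniformly strongly concave in $x$, with $\psi(1,\cdot)\ge0$ on $\G$. For every test process on $[0,1]$ with $Y_0=\nabla\psi(0,x_0)$, and every $x$,
\[
 \log v(0,x)\le\psi(0,x_0)+Y_0\cdot(x-x_0)+\E\int_0^1\bigl(\mathcal R[\psi](s,Z_s)+\Delta_s\bigr)ds .
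\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:path} to $V^g\ge v$ with $g=(1-\dist(\cdot,\G)/r)_+$ and $K=\G+\Ball_r$, and let $r\downarrow0$. Then use $S_\G(-p)\le\psi^*(1,p)$ and \eqref{eq:ito}. Strong concavity gives linear growth of $Z$ and quadratic growth of $\psi^*$, which justifies taking expectations.
\end{proof}

The defect $\Delta$ vanishes at the grid times if $\Gamma_k=D^2\psi(t_k,Z_{t_k})$ and $a_k$ minimizes $H^a(Z_{t_k},Y_{t_k})$. Apart from this defect, a signed path average takes the place of the residual supremum used in \cite{GYK}. The next section removes all structural assumptions on the candidate.

\section{Polynomial-time verification}
The candidate is used only to choose a test process, so its errors cannot affect validity.

\subsection{Main result}
A candidate is any Borel function $\hat u:[0,1]\times\R^d\to\R$. The verifier knows $\sigma$ and $\Lambda$. It may evaluate $\hat u$, $S_\G$, $M$, $m$, and a fixed Borel minimizer of $a\mapsto H^a(x,p)$. These game oracles are explicit when the dynamics are input-affine and the sets are boxes or ellipsoids. We charge one operation for each evaluation, real arithmetic operation or comparison, elementary function, matrix exponential or square root, and uniform or Gaussian sample.

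\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a randomized algorithm with the following property. Let Assumption~\ref{ass} hold, let $|x_0|\le\Lambda$ and $\eps,\alpha\in(0,\frac12)$, and let $\hat u$ be any candidate. Using at most $(\Lambda/\eps)^C\log(1/\alpha)$ operations, the algorithm returns an affine function $\ell$. With probability at least $1-\alpha$, both statements below hold.
\begin{enumerate}
\item[(i)] \emph{(Validity.)} $v(0,x)\le e^{\ell(x)}$ for all $x\in\Ball_\Lambda$. Consequently, for all $\delta\in(0,1)$,
\[
 R_\delta(0)\cap\Ball_\Lambda\subset\{x:\ell(x)\ge\log(1-\delta)\}.
\]
\item[(ii)] \emph{(Tightness.)} Put $v_0=v(0,x_0)$ and $\eta=(\eps/\Lambda)^C$. If
\begin{equation}\label{eq:accuracy}
 |\hat u-v|\le\eta v\quad\text{on }\{(t,x):t\le1-\eta,\ v(t,x)\ge\eta v_0\},
\end{equation}
then $e^{\ell(x_0)}\le e^\eps v_0$.
\end{enumerate}
\end{theorem}

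A uniform error of at most $\eta^2v_0$ for $t\le1-\eta$ implies \eqref{eq:accuracy}. Under \eqref{eq:accuracy}, the certified set excludes $x_0$ whenever $v_0<e^{-\eps}(1-\delta)$.

\subsection{The verifier}
Let $N=\max\{\Lambda,12/\eps,N_0\}$ and set
\begin{gather*}
 P_0=N^{C_0},\quad P=P_0+N,\quad R=3N^3P,\quad\theta_j=1-\frac{j}{NP_0},\quad T=1-(4N^6P_0P)^{-2},\\
 L=N^{C_1},\qquad\mu=N^{-C_2},\qquad h=T/\lceil\mu^{-30}\rceil,\qquad t_k=kh .
\end{gather*}
The large absolute constants $C_0,C_1,C_2,N_0$ are chosen in this order. Every bound $N^C$ in the error estimates below has an exponent independent of $C_2$ and $N_0$. By Proposition~\ref{prop:apriori}(ii), we choose $C_0$ so that
\begin{equation}\label{eq:floor}
 v_\theta(0,x)\ge e^{-P_0}\qquad(|x|\le N,\ \tfrac12\le\theta\le1).
\end{equation}
We take $N_0\ge32$ so large that $\mu>2e^{-N}$. Define
\[
 \kappa=\mu\,\hat u(0,x_0),\qquad\hat\psi=\log\max\{\hat u-\kappa,\kappa\}-\tfrac\mu2|x|^2 .
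\]
Let $\nabla_h$ be the vector of forward difference quotients in $x$ with spacing $h^{1/3}$, and let $D_h^2$ be the symmetric matrix of their pairwise compositions. The operation $\operatorname{clip}$ replaces a vector or matrix by zero if its norm exceeds $L$.

\begin{algorithm}[ht]
\caption{Certification of an arbitrary candidate}\label{alg}
\begin{algorithmic}[1]
\State If $\hat u(0,x_0)\le0$, return $\ell=0$. Otherwise set $Y_0=\operatorname{clip}\nabla_h\hat\psi(0,x_0)$.
\For{each independent run}
 \State Set $z_0=x_0$ and draw $U$ uniformly from $[0,T]$.
 \For{$k=0,\dots,T/h-1$}
  \State Set $\Gamma_k=\operatorname{clip}D_h^2\hat\psi(t_k,z_k)$ and let $a_k$ minimize $H^a(z_k,Y_{t_k})$.
  \State Set $z_{k+1}=z_k+L^{-1}\bigl(\nabla_h\hat\psi(t_k,z_k)-Y_{t_k}\bigr)$.
  \State Sample \eqref{eq:test} at $t_{k+1}$, and jointly at $U$ if it lies in this step.
 \EndFor
 \State Record $\Xi=\theta_1S_\G(-Y_T)+Tq_U$.
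\EndFor
\State Let $\hat J$ be the median of means of the records.
\State \Return $\ell(x)=\hat J+Y_0\cdot x+10/N$.
\end{algorithmic}
\end{algorithm}

The transitions in Algorithm~\ref{alg} are Gaussian, with means and covariances given by matrix exponentials. They are sampled exactly.

\subsection{Cost and validity}
\begin{proof}[Proof of the cost bound and of Theorem~\ref{thm:main}(i)]
The records have mean
\[
 J=\E\Bigl[\theta_1S_\G(-Y_T)+\int_0^Tq_s\,ds\Bigr].
\]
For every candidate, $|Y_0|,|\Gamma_k|\le L$. By Assumption~\ref{ass}, the fundamental matrix of the drift in \eqref{eq:test} and its inverse have norm at most $N$. Variation of constants and the Burkholder--Davis--Gundy inequality give
\begin{equation}\label{eq:moments}
 \E\sup_{s\le T}|Y_s|^{12}\le N^C,\qquad\E\sup_{t_k\le s\le t_{k+1}}|Y_s-Y_{t_k}|^{12}\le N^Ch^6 .
\end{equation}
Thus $\E\Xi^2\le N^C$. With $\lceil8\log(1/\alpha)\rceil$ groups of $N^C$ runs, the inequalities of Chebyshev and Hoeffding give
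\begin{equation}\label{eq:mom}
 |\hat J-J|\le1/N
\end{equation}
with probability at least $1-\alpha$. Each run has polynomial cost.

By Proposition~\ref{prop:apriori}(i) and (iii), $u=v_{\theta_2}-e^{-P}$ is a subvalue with $u(T,\cdot)\le\1_{\theta_1\G}$. For $|x|\le N$, \eqref{eq:path} and \eqref{eq:floor} yield
\[
 (1-e^{-N})\,v_{\theta_2}(0,x)\le u(0,x)\le e^{J+Y_0\cdot x}.
\]
Concavity in $\theta$ and \eqref{eq:floor} give
\[
 \log v(0,x)-\log v_{\theta_2}(0,x)\le\frac{1-\theta_2}{\theta_2-1/2}\,P_0\le\frac8N .
\]
Therefore $\log v(0,x)\le J+Y_0\cdot x+9/N$, which is at most $\ell(x)$ on the event \eqref{eq:mom}.
\end{proof}

\subsection{Tightness}
The candidate carries no information where $v$ is small, so the test process must avoid that region. We prove that it does by comparing the two exact solutions $v-\kappa$ and $v-2\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
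Take the exponent in the theorem so large that $\eta\le h$, and assume \eqref{eq:accuracy}. Then
\[
 e^{-P}<\tfrac12\mu v_0\le\kappa\le2\mu v_0 .
\]

\emph{Step 1: the comparison function.}
For $t\le T$, the set $\{v(t,\cdot)>\kappa\}$ is convex and lies in $\Ball_R$. It is nonempty, because the subvalue property gives $\max_xv(t,x)\ge v_0$. On these sets define
\[
 \psi=\chi(w)-\tfrac\mu2|x|^2,\qquad\chi(s)=\log(e^s-\kappa).
\]
Since $\chi$ is increasing and concave, $D^2\psi\le-\mu I$. The continuous function $(v-\kappa)e^{-\mu|x|^2/2-p\cdot x}$ therefore has a unique maximizer $Z(t,p)$ in $\Ball_R$. Uniqueness makes $Z$ continuous, so Lemma~\ref{lem:ito} applies.

Let $E=\{t\le T,\ v\ge3\kappa\}$. The first three derivatives of $\chi$ are bounded by absolute constants when $e^s\ge3\kappa$. By Proposition~\ref{prop:apriori}(ii), we can fix $C_1$, independently of $\mu$ and $\kappa$, so that
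\begin{equation}\label{eq:L}
\begin{aligned}
 |\psi|+|\partial_t\psi|+|\nabla\psi|+|D^2\psi|+[D^2\psi]_{1/2}&\le L/2&&\text{on }E,\\
 |\partial_tw|+|\nabla w|&\le L&&\text{on }[0,T]\times\Ball_{R+1}.
\end{aligned}
\end{equation}
As $\mathcal H[v-\kappa]=0$, we have $\mathcal R[\chi(w)]=0$. Hence
\begin{equation}\label{eq:res}
 |\mathcal R[\psi]|\le N^C\mu\quad\text{on }E.
\end{equation}

\emph{Step 2: difference quotients.}
On $E$, \eqref{eq:accuracy} gives $|\hat u-v|\le\frac32h(v-\kappa)$, so $|\hat\psi-\psi|\le3h$. Suppose that $v(t_k,x)\ge6\kappa$, $|z-x|\le\mu^2$, and $s\in[t_k,t_{k+1}]$. By \eqref{eq:L}, all points within $1/(4L)$ of $x$ remain in $E$ throughout this step. They include the stencils at $z$, where consequently $|\hat\psi(t_k,\cdot)-\psi(s,\cdot)|\le2Lh$.

With $r=h^{1/3}$, each first difference quotient has error at most $Lr+4Lh/r$. Each second one has error at most $L\sqrt{2r}+8Lh/r^2$. Both are at most $10Lh^{1/6}\le10L\mu^5$. For large $C_2$, therefore,
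\begin{equation}\label{eq:fd}
 |\nabla_h\hat\psi(t_k,z)-\nabla\psi(s,z)|\le\omega,\qquad
 |D^2_h\hat\psi(t_k,z)-D^2\psi(s,z)|\le\omega,\qquad\omega:=\frac{\mu^4}{4L}.
\end{equation}
In particular, no clipping occurs at such points. At $(0,x_0)$, strong concavity gives
\begin{equation}\label{eq:start}
 |Z_0-x_0|\le\frac\omega\mu,\qquad
 \psi^*(0,Y_0)+Y_0\cdot x_0\le\psi(0,x_0)+\frac{\omega^2}{2\mu}\le\log v_0+\mu .
\end{equation}
It follows that $v(0,Z_0)>6\kappa$.

\emph{Step 3: tracking.}
Let $\tau$ be the first time $s$ at which either $v(s,Z_s)=6\kappa$, or $|Y_s-Y_{t_k}|=h^{1/3}$ with $t_k<s\le t_{k+1}$. Put $\tau=T$ if neither occurs. We claim that
\[
 |z_k-Z_{t_k}|\le\mu^2\qquad\text{whenever }t_k\le\tau .
\]
This holds for $k=0$. Assume it for $k$, and let $t_k\le s\le t_{k+1}\wedge\tau$. Applying \eqref{eq:fd} at $z=Z_{t_k}$, at the two times $t_k$ and $s$, gives $|\nabla\psi(s,Z_{t_k})-Y_{t_k}|\le2\omega$. By strong concavity,
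\[
 \mu|Z_s-Z_{t_k}|\le|Y_s-\nabla\psi(s,Z_{t_k})|\le h^{1/3}+2\omega\le3\omega .
\]
The map $z\mapsto z+L^{-1}(\nabla\psi(t_k,z)-Y_{t_k})$ fixes $Z_{t_k}$ and is $(1-\mu/L)$-Lipschitz on the convex slice of $E$. If $t_{k+1}\le\tau$, then
\[
 |z_{k+1}-Z_{t_{k+1}}|\le(1-\mu/L)\mu^2+\omega/L+3\omega/\mu\le\mu^2 ,
\]
which proves the claim.

For $s\le\tau$ in the $k$th step, we now have $|z_k-Z_s|\le2\mu^2$. By \eqref{eq:L} and \eqref{eq:fd}, also $|\Gamma_k-D^2\psi(s,Z_s)|\le2L\mu$. Since $\|(D^2\psi)^{-1}\|\le1/\mu$ and $a_k$ is optimal at $(z_k,Y_{t_k})$, this gives $\Delta_s\le N^C\mu$. The stochastic integrand in \eqref{eq:ito} is bounded. Combining \eqref{eq:ito}, \eqref{eq:res}, and \eqref{eq:start}, we obtain
\begin{equation}\label{eq:upper}
 Y_0\cdot x_0+\E\Bigl[\psi^*(\tau,Y_\tau)+\int_0^\tau q_s\,ds\Bigr]\le\log v_0+N^C\mu .
\end{equation}

\emph{Step 4: early stopping is unlikely.}
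The subvalue $v-2\kappa$ is at most $\1_{\Ball_R}$. The function
\[
 \phi(t,p):=\phi_{v-2\kappa}(t,p)=\log\max_{x\in\Ball_R}\bigl(v(t,x)-2\kappa\bigr)e^{-p\cdot x}
\]
is finite, continuous, and of linear growth. Optional stopping in \eqref{eq:submart} gives
\begin{equation}\label{eq:lower}
 Y_0\cdot x_0+\E\Bigl[\phi(\tau,Y_\tau)+\int_0^\tau q_s\,ds\Bigr]\ge\log(v_0-2\kappa)\ge\log v_0-8\mu .
\end{equation}

The difference $\psi^*-\phi$ detects a maximizer with small value. Fix $(t,p)$, suppress $t$, and write $Z=Z(t,p)$ and $\lambda=\chi'(w(Z))=v(Z)/(v(Z)-\kappa)$. Then $p+\mu Z=\lambda\nabla w(Z)$. If $v(x)>2\kappa$, concavity of $\chi$ and then of $w$ gives
\begin{align*}
 \log(v(x)-2\kappa)&=\log2+\chi\bigl(w(x)-\log2\bigr)\\
 &\le\chi(w(Z))+\lambda\bigl(w(x)-w(Z)\bigr)-(\lambda-1)\log2\\
 &\le\chi(w(Z))+(p+\mu Z)\cdot(x-Z)-(\lambda-1)\log2 .
\end{align*}
Subtract $p\cdot x$, use $Z\cdot x-\frac12|Z|^2\le R^2$, and maximize over $x$. The result is
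\[
 \frac{\kappa\log2}{v(t,Z)-\kappa}\le\psi^*(t,p)-\phi(t,p)+\mu R^2 .
\]
Subtracting \eqref{eq:lower} from \eqref{eq:upper} therefore yields $\E[\kappa/(v(\tau,Z_\tau)-\kappa)]\le N^C\mu$. This positive ratio equals $1/5$ when stopping has the first cause. By \eqref{eq:moments} and Markov's inequality, the second cause has probability at most $h^{-1}N^Ch^6/h^4=N^Ch$. Hence
\[
 \Prob(\tau<T)\le N^C\mu .
\]

\emph{Step 5: conclusion.}
By Proposition~\ref{prop:apriori}(iii), $v(T,\cdot)\ge1-e^{-P}$ on $\theta_1\G$. There $\psi(T,\cdot)\ge-N^C\mu$, so
\[
 \theta_1S_\G(-p)\le\psi^*(T,p)+N^C\mu .
\]
The random variable
\[
 \theta_1S_\G(-Y_T)+\int_\tau^Tq_s\,ds-\psi^*(\tau,Y_\tau)
\]
is thus at most $N^C\mu$ on $\{\tau=T\}$. Its $L^2$ norm is at most $N^C$, by \eqref{eq:moments} and because $(\tau,Z_\tau)\in E$. The Cauchy--Schwarz inequality on $\{\tau<T\}$ and \eqref{eq:upper} give
\[
 J+Y_0\cdot x_0\le\log v_0+N^C\sqrt\mu .
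\]
Choose $C_2$ so that the last term is at most $1/N$. On the event \eqref{eq:mom}, we get $\ell(x_0)\le\log v_0+12/N\le\log v_0+\eps$.
\end{proof}

\section{Limits of efficient certification}\label{sec:lower}
Four natural extensions of Theorem~\ref{thm:main} fail, even at constant accuracy and with an exact candidate.

Consider a verifier that returns a number $U$. Call it \emph{valid} on a class of games if $U\ge v(0,x_0)$ with probability at least $2/3$, for every game in the class and every candidate. Call it \emph{tight} if $U\le v(0,x_0)+1/4$ with probability at least $2/3$ whenever $\hat u=v$.

\begin{theorem}\label{thm:lower}
Let $d$ be sufficiently large and $\Lambda=400d$. Make any one of the following changes to the setting of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] Lower bounds are sought: the two requirements become $U\le v(0,x_0)$ and $U\ge v(0,x_0)-1/4$.
\item[(b)] The target is any compact subset of $\Ball_\Lambda$, accessed by membership and support queries.
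\item[(c)] The drift $f(x,a,b)$ may be any continuous function bounded by $\Lambda$ and $20$-Lipschitz in $x$. A query at $x$ reveals $f(x,\cdot,\cdot)$.
\item[(d)] The verifier is deterministic.
\end{enumerate}
Then a valid and tight verifier needs at least $\frac13e^{(d-1)/32}$ queries to the game in the worst case.
\end{theorem}

\begin{proof}
Let $Q$ bound the number of queries. For (a)--(c), take $\sigma=I/(20\sqrt d)$. By Doob's inequality, $\sup_{s\le1}|\sigma W_s|\le1/4$ with probability at least $24/25$. We give a base game and a modification indexed by a unit vector $\xi$. Inputs range over the unit ball.

For (a), take $f=a$ and $x_0=0$. The base target $\Ball_2$ has value at least $24/25$. The target $\Ball_2\cap\{\xi\cdot x\le1/2\}$ has value at most $1/25$, as $a\equiv\xi$ shows. Their support functions differ at $p$ only if $\xi\cdot p>|p|/4$.

For (b), take $f=b$ and $x_0=0$. The base target $\{2\le|x|\le3\}$ has value at most $1/25$. Adding $\xi+\Ball_{1/4}$ raises the value to at least $24/25$. The support function is unchanged, and membership of $x$ changes only if $\xi\cdot x>|x|/4$.

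For (c), write $x=(y,z)\in\R^{d-1}\times\R$. Take $x_0=(0,-3)$ and $\G=\{|y|\le2\}\times[-5/2,2]$. The base drift $(b,0)$ gives value at most $1/25$. The modified drift is
\[
 \bigl(b,\ \min\{4,\,16(\xi\cdot y-|y|/4)_+\}\bigr).
\]
With $b\equiv\xi$, on the event above, its last component equals $4$ for $s\ge3/4$. Then $z_1\in[-9/4,5/4]$ and $|y_1|\le5/4$, so the value is at least $24/25$. The drifts differ only where $\xi\cdot y>|y|/4$.

In each case, give the verifier the exact value of the base game as its candidate. On the base game, with probability at least $2/3$, it returns a bound that is false for every modified game. For uniformly random $\xi$, each query of this run has a different answer in the modified game with probability at most $e^{-(d-1)/32}$, by the spherical cap bound \cite[Lemma~2.2]{Ball}. Validity on the modified games forces $\frac23-Qe^{-(d-1)/32}\le\frac13$.

For (d), we adapt the argument for volume computation \cite{BF}. Take $f=0$, $\sigma=I$, $x_0=0$, and $\G=\Ball_{\sqrt d/2}$. The value tends to zero as $d\to\infty$. Given the exact candidate, the verifier thus returns $U<1/2$ after support queries $p_1,\dots,p_Q$. The convex target
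\[
 \Ball_{2\sqrt d}\cap\bigcap_i\{x:p_i\cdot x\le|p_i|\sqrt d/2\}
\]
gives the same answers and has value at least $3/4-Qe^{-d/8}$. Validity forces $Q>e^{d/8}/4$.
\end{proof}

Case (a) also shows that the candidate is indispensable. An algorithm computing $v(0,x_0)$ to within $1/8$ from the game oracles alone would give a valid and tight lower bound.

\section{Conclusion}
For the affine games of Assumption~\ref{ass}, an accurate candidate can be turned into a nearly exact statistical upper bound at polynomial cost, although computing the value from the same oracles takes exponentially many queries. The exponent in Theorem~\ref{thm:main} is large and has not been optimized. Theorem~\ref{thm:path} holds for every step size, so an implementation may use coarser grids without losing validity. We have not addressed numerical performance or the cost of training an accurate candidate.

\appendix
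\section{Proof of the a priori estimates}\label{app}
Standard parabolic estimates do not track the dimension, so we derive the bounds in Proposition~\ref{prop:apriori} directly.

\subsection{Tail bounds}
Fix admissible inputs, and let $\dot\Phi_s=M(a_s)\Phi_s$ with $\Phi_t=I$. Then $\|\Phi_s^{\pm1}\|\le N$, $\|\Phi_1^{\pm1}-I\|\le N^2(1-t)$, and
\[
 \Phi_1^{-1}X_1-x=\int_t^1\Phi_s^{-1}c(a_s,b_s)\,ds+\int_t^1\Phi_s^{-1}\sigma\,dW_s .
\]
Each coordinate of the stochastic integral has quadratic variation at most $N^4(1-t)$. The exponential martingale inequality shows that
\begin{equation}\label{eq:tail}
 |\Phi_1^{-1}X_1-x|\le2N^3P\sqrt{1-t}
\end{equation}
outside an event of probability at most $2Ne^{-NP^2/2}\le e^{-P}$. When \eqref{eq:tail} holds, $X_1\in\G$ forces $|x|\le3N^3P$. Moreover, if either $x$ or $X_1$ lies in $\G$, then $|X_1-x|\le3N^4P\sqrt{1-t}$. Since $\theta'\G+\Ball_{(\theta-\theta')/N}\subset\theta\G$, part (iii) follows.

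\subsection{Lower bound}
Let $(t,x)\in Q_P$ and fix admissible inputs. Put
\[
 \nu_s=-\sigma^\top\Sigma^{-1}\bigl(P^5X_s+M(a_s)X_s+c(a_s,b_s)\bigr).
\]
This process grows at most linearly in $\sup_{t\le r\le s}|W_r-W_t|$. Its stochastic exponential therefore defines a probability measure $\mathbb Q$ \cite[Corollary~3.5.16]{KaratzasShreve}. Under $\mathbb Q$, the state is an Ornstein--Uhlenbeck process with drift $-P^5X$, so
\[
 \E_{\mathbb Q}|X_s|^2\le P^2e^{-2P^5(s-t)}+N^2/(2P^5).
\]
Thus the event $F=\{|X_1|\le1/(4N)\}$ has $\mathbb Q(F)\ge1/2$. The relative entropy of $\mathbb Q$ with respect to $\Prob$ is $\frac12\E_{\mathbb Q}\int|\nu_s|^2ds\le P^C$. It is also at least $\mathbb Q(F)\log(1/\Prob(F))-\log2$. Hence $\log v_\theta\ge-P^C$ on $Q_P$ for all $\theta\ge1/4$.

\subsection{Log-concavity}
For $j\ge1$, the function $g_{j,\theta}(x)=\exp(-j\dist(x,\theta\G))$ is jointly log-concave in $x$ and $\theta>0$. Consider the scheme
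\[
 \mathcal D_hu(x)=\min_{a\in A}\ \max_{c\in\operatorname{conv}c(a,B)}\E\bigl[u\bigl(x+h(M(a)x+c)+\sigma W_h\bigr)\bigr].
\]
If $u$ is jointly log-concave in $(x,\theta)$, the expectation is jointly log-concave in $(x,c,\theta)$, because marginals of log-concave functions are log-concave \cite{Prekopa}. Maximizing over a convex set and taking a pointwise minimum both preserve log-concavity.

The scheme is monotone, stable, and consistent with $\mathcal H$. Its iterates are values of discrete games, whose state displacement gives $|\mathcal D_h^ng-g|=O((1+|x|)\sqrt{nh})$ for Lipschitz $g$ and $nh\le1$. The terminal value is therefore attained in the limit. By comparison and \cite{BS}, the iterates starting from $g_{j,\theta}$ converge to $V_{j,\theta}:=V^{g_{j,\theta}}$. Thus $V_{j,\theta}(t,x)$ and its decreasing limit $\bar v_\theta(t,x)$ are jointly log-concave in $(x,\theta)$.

For $\theta'<\theta$, we have $g_{j,\theta'}\le\1_{\theta\G}+e^{-j(\theta-\theta')/N}$. Hence $\bar v_{\theta'}\le v_\theta\le\bar v_\theta$. For $t<1$, the concave function $\theta\mapsto\log\bar v_\theta(t,x)$ is finite on $[1/4,\infty)$, and so continuous on its interior. Letting $\theta'\uparrow\theta$ gives $v_\theta=\bar v_\theta$ for $\theta\ge1/2$.

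For fixed $t<1$, the functions $V_{j,\theta}(t,\cdot)$ are continuous and vanish at infinity by \eqref{eq:tail}. Their limit is continuous, being positive and log-concave. Dini's theorem gives uniform convergence, so the subvalue inequality passes to $v_\theta$. This proves (i).

\subsection{Derivative bounds}
By interior regularity \cite{Wang}, $V_{j,1}$ has a locally H\"older gradient for $t<1$. It then solves a heat equation with H\"older right-hand side and is classical. We use this fact only qualitatively.

The function $w_j=\log V_{j,1}$ is concave in $x$, and $-P^C\le w_j\le0$ on $Q_{4P}$. Thus $|\nabla w_j|\le P^C$ on $Q_{3P}$. Choose a smooth cutoff $\zeta$ that equals $1$ on $Q_{2P}$ and vanishes outside $Q_{3P}$, with derivatives up to order three bounded by $P^C$. Since $\mathcal R[w_j]=0$, Duhamel's formula gives
\[
 (\zeta w_j)(t,\cdot)=\int_0^{1-t}\mathcal S_sF(t+s,\cdot)\,ds,\qquad\mathcal S_sF(x)=\E[F(x+\sigma W_s)],
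\]
where
\[
 F=\zeta\bigl(H(x,\nabla w_j)+\tfrac12|\sigma^\top\nabla w_j|^2\bigr)-w_j\bigl(\partial_t\zeta+\tfrac12\Tr(\Sigma D^2\zeta)\bigr)-\nabla\zeta\cdot\Sigma\nabla w_j .
\]
A partial derivative of $\mathcal S_sF$ of order $i\in\{1,2,3\}$ is the expectation of $F(x+\sigma W_s)$ times a centered Hermite polynomial. That polynomial has $L^2$ norm at most $\sqrt{i!}\,(N/s)^{i/2}$. Consequently,
\[
 |D^i\mathcal S_sF|\le P^Cs^{-i/2}\min\bigl\{\sup|F|,\ s^{1/4}[F]_{1/2}\bigr\}.
\]

Since $|F|\le P^C$ and $\int_0^1\min\{s^{-1/2},r/s\}\,ds\le4\sqrt r$, we obtain $[\nabla w_j]_{1/2}\le P^C$ on $Q_{2P}$. Repeat the argument with a cutoff between $Q_P$ and $Q_{2P}$. Now $[F]_{1/2}\le P^C$, and $\int_0^1\min\{s^{-3/4},rs^{-5/4}\}\,ds\le8\sqrt r$. This gives $|D^2w_j|+[D^2w_j]_{1/2}\le P^C$ on $Q_P$. The equation then bounds $\partial_tw_j$.

All these bounds are uniform in $j$. By interpolation, $\nabla w_j$ and $D^2w_j$ are also equicontinuous in time. Hence $w_j\to w$ locally in $C^{1,2}$ on $[0,1)\times\R^d$, which completes the proof of (ii). \qed

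\end{document}
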